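\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,booktabs,enumitem,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}

\begin{document}
\begin{frontmatter}

\title{Saturating the Measurement Equation:\\
Fixed-Effect Inference under Unit-Specific Misclassification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Corrections for a misclassified regressor usually assume that units share their error rates. We let every unit of a fixed-effect panel have its own unknown misclassification matrix, arbitrarily related to its fixed effect and its true treatment path, and we use no validation data, instrument or second report. Strict exogeneity alone then fails to identify the effects at any panel length. With conditionally independent reports and martingale-difference outcome errors of arbitrary heteroskedasticity, the effects of a $J$-category regressor are point identified from $2J$ periods whenever one observable first-stage moment is nonzero, and $2J-1$ periods are not enough. For a binary treatment, $\beta^2$ is a ratio of two expectations. In that case we give necessary and sufficient conditions for identification at every panel length, in four models that differ in the serial dependence they allow. If outcome errors are stationary, three periods and a change in reported take-up suffice even when misreporting is arbitrarily persistent. A confidence set that stays valid under a weak first stage has length of order $N^{-1/2}+\min\{|\beta|,N^{-1/2}/|\beta|\}$ under a strong one, and no uniformly valid set improves this order. Attenuation can therefore be corrected with vanishing relative error exactly when the conventional $t$-statistic grows faster than $N^{1/4}$. Below that threshold the reports still bound the within reliability from below, with no external pilot.
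\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec-intro}

The panel literature has long recognized that fixed effects make misclassification costly. Few units truly change status, so a small error rate produces a large share of the reported changes. \citet{Freeman} documented this for union wage effects, \citet{Jakubson} estimated the error process jointly with the coefficient, and \citet{Card} used error rates from a validation survey. Recently, \citet{Halkiewicz} derived the lowest within reliability at which conventional inference in a saturated design remains adequate. That diagnostic needs an external reliability pilot and excludes binary treatments. Misclassification is one of the two extensions that the paper singles out as most valuable.

We ask what can be learned when the measurement equation is saturated along with the outcome equation. Linked records show that misreporting varies with respondents' circumstances and willingness to cooperate \citep{Celhay}. A researcher who declines to restrict unit heterogeneity in outcomes has little reason to restrict it in reports. With $X_{it}$ the true category and $X^*_{it}$ the report, we therefore study
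\[
Y_{it}=\alpha_i+g(X_{it})+u_{it},\qquad
\Pp(X^*_{it}=j'\mid X_{it}=j,\ \text{unit }i)=K_i(j'\mid j),
\]
where the joint law of $\alpha_i$, the matrix $K_i$ and the path $X_i$ is unrestricted.

Each unit now brings $J(J-1)$ further incidental parameters, attached to a regressor that is never observed. One would expect bounds on $g$ at best. Under strict exogeneity alone this expectation is correct, however long the panel.

It is wrong once the errors are serially uncorrelated. For a binary treatment with effect $\beta$ and conditionally independent reports, four periods give
\begin{equation}\label{eq-four}
\beta^2=\frac{\E\big[F\,\{(Y_1-Y_2)(Y_3-Y_4)+(Y_1-Y_3)(Y_2-Y_4)\}\big]}{\E[F]},
\end{equation}
where $F=(X_1^*-X_4^*)(X_2^*-X_3^*)$. Whatever a unit's error rates, $F$ has mean zero unless the true status differs within both pairs of periods. On every path where it does, the expression in braces has mean $\beta^2$. The unknown rates affect only the weight of each unit, and the weights cancel in the ratio. The denominator is a first stage, and persistence of the true treatment makes it nonzero. Our main theorem extends this to $J$ categories with $2J$ periods and shows that no shorter panel works.

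\begin{framed}
\noindent\textbf{What is identified.} The results identify the effects $g$. They do so without estimating any unit's error rates, the distribution of those rates, or the true treatment process. Each first-stage condition is a property of the reports, so it can be examined before any outcome is used.
\end{framed}

If the attenuation can be removed, is a diagnostic still useful? It is when the effect is small. The information that separates the effect from the error rates is of order $\beta^2$, and we show that this is true of every procedure. With $N$ units, correction has vanishing relative error if and only if $|\beta|$ is large compared with $N^{-1/4}$. For smaller effects a lower bound on reliability is the appropriate tool, and the reports supply one.

\subsection{Scope and relation to prior work}\label{sec-scope}

\paragraph{Relation to corrections with common error rates.}
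\citet{Mahajan}, \citet{Lewbel} and \citet{Hu} obtain point identification from an instrument-like variable that is excluded from the error rates. \citet{KS} and \citet{HS} let the rates vary with an observed instrument. \citet{CHL} dispense with auxiliary variables by restricting moments of the outcome error, and they are closest to us in spirit. These papers recover the error rates as finitely many parameters for each value of the observables. Here the rates are incidental parameters, and they are eliminated. We know of no earlier point-identification result for short panels with unrestricted unit-specific misclassification.

\paragraph{Stable and nondifferential error within a unit.}
A unit's error rates must be constant over time. Given those rates, the fixed effect and the true path, the reports must not shift the restricted moments of the outcome errors. Misreporting may still be strongly related to outcomes in the cross section, because $K_i$ may depend on $\alpha_i$.

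\paragraph{The meaning of necessity.}
Our converse results construct different effects that generate exactly the same distribution of the data. They hold at every structure that is regular in the sense of Definition~\ref{def-reg}, an interiority condition. They concern the stated models, and stronger distributional assumptions can identify more.

\medskip
The paper establishes four results.
\begin{enumerate}[label=(\roman*)]
\item Conditional mean restrictions do not identify the effects at any panel length (Theorem~\ref{thm-base}).
\item With martingale-difference errors and $J$ categories, the shortest identifying panel has exactly $2J$ periods (Theorem~\ref{thm-main}).
\item For a binary treatment, identification is characterized at every panel length, with independent or arbitrarily dependent reports and with uncorrelated or stationary errors (Theorem~\ref{thm-binary}).
\item The optimal order of length of a confidence set is determined at every effect size (Theorem~\ref{thm-ci}).
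\end{enumerate}

\subsection{Related literature}
\citet{Aigner} derived the attenuation caused by a misclassified regressor, and \citet{Bollinger} derived bounds. \citet{GH} showed that serial dependence in a continuous regressor identifies its coefficient under classical error. \citet{Rosenberg} gives recent bounds for slow-moving mismeasured regressors. For difference-in-differences, \citet{DK} bound the effect of a misclassified treatment using information on the error rates or several data sources.

Removing incidental parameters by moment functions is the functional differencing of \citet{Bonhomme}; see also \citet{HW} and \citet{BLM}. Our converse arguments use the link between missing moment functions and failure of identification found in \citet{Chamberlain} and \citet{BDG}. A product of two determinants on disjoint sets of observations, whose mean is scaled by $(\det K)^2$ under garbling, is the device behind the peer-prediction mechanism of \citet{Kong}. We use it to select latent treatment paths. The recursion in Theorem~\ref{thm-main} is a finite-moment version of the argument of \citet{Kotlarski}, applied with signed weights. \citet{DGJ} observed that common error rates are weakly identified when the effect is small, and they combined moment equalities with inequalities for inference. Our confidence set follows that idea.

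Section~\ref{sec-setup} states the model, and Section~\ref{sec-base} treats the baseline case. Section~\ref{sec-id} contains the identification theorems and Section~\ref{sec-inf} the results on inference. Sections~\ref{sec-ext} and~\ref{sec-disc} give extensions and limitations. The longer proofs are in the Online Supplement, which follows the references.

\section{Setup}\label{sec-setup}

We observe $N$ i.i.d.\ units over $T\ge2$ periods and drop the unit index. A unit can be any cell of a saturated specification, such as a worker--firm match. The true regressor $X_t$ and its report $X_t^*$ take values in $\{1,\dots,J\}$, with $J\ge2$, and
\begin{equation}\label{eq-model}
Y_t=\alpha+g(X_t)+u_t,\qquad \sum_{j}g(j)=0 .
\end{equation}
Symbols without a time index are $T$-vectors, and $g(X)=(g(X_t))_{t\le T}$. Only $(Y,X^*)$ is observed.

The \emph{type} of a unit is $\theta=(\alpha,X,K,k)$. Here $K$ is a column-stochastic matrix with entries $K(j'\mid j)$, and $k(x)=\Pp(X^*=x\mid\theta)$. A \emph{structure} is an effect vector $g$ together with a joint law of $(\theta,X^*,u)$ under which $\alpha$ and $u$ have finite $J$th moments. A model imposes one item from each of the next two assumptions.

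\begin{assumption}[Reports]\label{ass-R}\hfill
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item \emph{Independent errors:} $k(x)=\prod_tK(x_t\mid X_t)$.
\item \emph{Arbitrarily dependent errors:} the $t$th marginal of $k$ is $K(\cdot\mid X_t)$ for each $t$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Outcome errors]\label{ass-U}\hfill
\begin{enumerate}[label=(U\arabic*),start=0,leftmargin=3em]
\item \emph{Strict exogeneity:} $\E[u\mid\theta,X^*]=0$.
\item \emph{White noise:} $\E[\prod_{t\in S}u_t\mid\theta,X^*]=0$ for every set $S$ of periods with $1\le|S|\le J$.
\item \emph{Stationarity:} (U0) holds, and $\E[u_su_t\mid\theta,X^*]$ depends on $(s,t)$ only through $|s-t|$.
\end{enumerate}
\end{assumption}

Errors that are martingale differences given $(\theta,X^*)$ satisfy (U1), whatever their variances. For $J=2$, (U1) only asks for mean-zero, uncorrelated errors. Under (U2) each unit has its own autocovariance function.

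Each item of Assumption~\ref{ass-U} is equivalent to
\begin{equation}\label{eq-poly}
\E[m(Y)\mid\theta,X^*]=m\big(\alpha\one+g(X)\big)\qquad\text{for all }m\in\cP,
\end{equation}
for a space $\cP$ of polynomials that is closed under translation. Under (U0), $\cP$ consists of the affine functions. Under (U1), it is spanned by the square-free monomials of degree at most $J$. Under (U2), it is spanned by the affine functions and the forms $y'Qy$ in which $Q$ is symmetric and every diagonal of $Q$ sums to zero.

Some restriction is needed to attach labels to latent categories. For $J\ge3$ we take the ordering of the effects as known. For $J=2$ we code the categories as $0$ and $1$, write $g(X)=\beta(X-\frac12\one)$, and assume only that
\[
\kappa:=K(1\mid1)-K(1\mid0)\ge0 .
\]
The \emph{identified set} consists of the effect vectors of all structures in the model that generate the observed law of $(Y,X^*)$.

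\begin{definition}[Regular structure]\label{def-reg}
A structure is regular if:
\begin{enumerate}[label=(\roman*)]
\item $\alpha$ is bounded and every path $X$ has positive probability;
\item given $X$, the support of $(\alpha,K)$ under (R1), or of $(\alpha,k)$ under (R2), has nonempty interior in the set of values that the assumption allows;
\item $u$ has a density given $(\theta,X^*)$ that is bounded away from zero on each compact set, uniformly in $(\theta,X^*)$.
\end{enumerate}
\end{definition}

Regularity is used only in converse results. It allows all error rates to lie in an arbitrarily small range. Normal errors whose covariance eigenvalues lie between two positive constants satisfy (iii).

Let $\cK(X)$ be the set of report laws $k$ allowed at the path $X$ as $K$ ranges over all stochastic matrices. Relabelling the categories in $X$ does not change $\cK(X)$. For a candidate effect vector $h$, let $\cN_h$ be the space of functions $\psi(x,y)$ such that $\psi(x,\cdot)\in\cP$ for every $x$ and
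\begin{equation}\label{eq-N}
\sum_xk(x)\,\psi\big(x,\alpha\one+h(X)\big)=0
\quad\text{for all }\alpha\in\R,\ X,\ k\in\cK(X).
\end{equation}
These are the moment functions valid at $h$: by \eqref{eq-poly}, $\E\psi(X^*,Y)=0$ for $\psi\in\cN_g$. Two lemmas drive the converse results.

\begin{lemma}[Observational equivalence]\label{lem-equiv}
Take a regular structure with effects $g$. Suppose that, for all $h$ near $g$, $\dim\cN_h=\dim\cN_g$ and $\E\psi(X^*,Y)=0$ for every $\psi\in\cN_h$. Then the identified set contains a neighborhood of $g$.
\end{lemma}

\begin{lemma}[Degree bound]\label{lem-degree}
Let $g\in\R^J$ have distinct entries. If a nonzero polynomial $R(a_1,\dots,a_J)$ vanishes at $\alpha\one+g\circ\tau$ for every $\alpha\in\R$ and every permutation $\tau$, then $\sum_j\deg_{a_j}R\ge2J$.
\end{lemma}

Both are proved in \ref{app-aux}.

\section{No identification in the baseline model}\label{sec-base}

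With a correctly measured regressor, two periods and strict exogeneity identify $g$. Under unit-specific misclassification no number of periods does.

\begin{theorem}[Conditional means do not identify the effects]\label{thm-base}
Assume (U0) and either (R1) or (R2). For every $T$ and every regular structure with distinct effects, the identified set contains a neighborhood of $g$.
\end{theorem}

\begin{proof}
Given $\psi$, a path $X$ and $k\in\cK(X)$, define a polynomial in $a\in\R^J$ by
\begin{equation}\label{eq-R}
R_{\psi,X,k}(a)=\sum_xk(x)\,\psi\big(x,(a_{X_1},\dots,a_{X_T})\big).
\end{equation}
Let $h$ have distinct entries and let $\psi\in\cN_h$. Since $k$ also belongs to $\cK(\tau\circ X)$, this polynomial vanishes at every $\alpha\one+h\circ\tau$. Under (U0) it is affine, so its partial degrees sum to at most $J$. By Lemma~\ref{lem-degree} it is zero. Hence
\[
\cN_h=\{\psi:R_{\psi,X,k}\equiv0\text{ for all }X\text{ and }k\in\cK(X)\},
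\]
which does not depend on $h$. Thus $\cN_h=\cN_g$ near $g$, and Lemma~\ref{lem-equiv} applies.
\end{proof}

\begin{remark}[Why lagged reports do not help]
The instruments of \citet{GH} work because classical error leaves the conditional mean of the report equal to the truth. A binary report has conditional mean $K(1\mid0)+\kappa X_t$. Instruments can remove the noise around this mean, but they leave the unit-specific scale $\kappa$ in place.
\end{remark}

\section{The identification theorem}\label{sec-id}

\subsection{A filter for latent paths}

For a set $A$ of $J$ periods, let
\[
D_A(x)=\det\big[1\{x_t=j\}\big]_{j\le J,\ t\in A}.
\]
This is $\pm1$ if $x$ visits each category exactly once during $A$, and zero otherwise. For disjoint sets $A$ and $B$ of $J$ periods, put
\[
F=D_A(X^*)D_B(X^*),\qquad \pi=\E F .
\]

\begin{lemma}[Filter]\label{lem-filter}
Under (R1), $\E[F\mid\theta]=(\det K)^2D_A(X)D_B(X)$.
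\end{lemma}

\begin{proof}
Given $\theta$, the $2J$ columns in the two determinants are independent. The mean of the column for period $t$ is $K$ times the indicator vector of $X_t$. A determinant is linear in each column, so expectations can be taken column by column.
\end{proof}

The first stage $\pi$ is a nonzero linear functional of the type distribution. It therefore vanishes only on a hyperplane of such distributions.

\subsection{The shortest identifying panel}

Write $\langle W\rangle=\E[FW]/\pi$. Let $e_j$ be the $j$th elementary symmetric polynomial in $J$ variables, and let $\bar e_j=e_j/\binom Jj$.

\begin{theorem}[$2J$ periods are necessary and sufficient]\label{thm-main}
Assume (R1) and (U1).
\begin{enumerate}[label=(\alph*)]
\item Let $T\ge2J$ and suppose $\pi\ne0$ for some $A$ and $B$. Set $\mu_0=c_0=1$ and, for $j=1,\dots,J$,
\begin{equation}\label{eq-rec}
\begin{aligned}
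\mu_j&=\big\langle\bar e_{j-1}(Y_A)\,\bar e_1(Y_B)\big\rangle-\sum_{l=1}^{j-1}\binom{j-1}{l}c_l\,\mu_{j-l},\\
c_j&=\big\langle\bar e_j(Y_A)\big\rangle-\sum_{l=0}^{j-1}\binom jl c_l\,\mu_{j-l}.
\end{aligned}
\end{equation}
Then $g(1),\dots,g(J)$ are the roots of $\sum_{j=0}^J(-1)^j\binom Jjc_jz^{J-j}$, and $g$ is point identified.
\item Let $T\le2J-1$. At every regular structure with distinct effects, the identified set contains a neighborhood of $g$. This remains true if (U1) is imposed for sets $S$ of every size.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For $m\in\cP$, equation \eqref{eq-poly} gives
\[
\E[F\,m(Y)]=\E\big[\E[F\mid\theta]\,m(\alpha\one+g(X))\big].
\]
By Lemma~\ref{lem-filter}, only paths that visit each category once in $A$ and once in $B$ contribute. On those paths both $g(X)_A$ and $g(X)_B$ are permutations of the vector $g$. Also $\bar e_1(\alpha\one+g)=\alpha$, and expanding the product gives
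\[
\bar e_j(\alpha\one+g)=\sum_{l=0}^j\binom jl\bar e_l(g)\,\alpha^{j-l}.
\]
The polynomials $\bar e_j(y_A)$ and $\bar e_{j-1}(y_A)\bar e_1(y_B)$ belong to $\cP$ for $j\le J$. Therefore
\begin{align*}
\big\langle\bar e_{j-1}(Y_A)\bar e_1(Y_B)\big\rangle&=\sum_{l=0}^{j-1}\binom{j-1}l\bar e_l(g)\langle\alpha^{j-l}\rangle,\\
\big\langle\bar e_j(Y_A)\big\rangle&=\sum_{l=0}^{j}\binom jl\bar e_l(g)\langle\alpha^{j-l}\rangle .
\end{align*}
Induction on $j$ shows that $\mu_j=\langle\alpha^j\rangle$ and $c_j=\bar e_j(g)$. The stated polynomial is thus $\prod_j(z-g(j))$. For $J\ge3$ the known ordering assigns the roots to categories. For $J=2$, Lemma~\ref{lem-sign} below gives the sign of $\beta$.

(b) Every member of $\cP$ is affine in each $y_t$. The degree of \eqref{eq-R} in $a_j$ is therefore at most the number of periods with $X_t=j$. The partial degrees sum to at most $T<2J$, and the proof of Theorem~\ref{thm-base} applies unchanged.
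\end{proof}

Part (b) shows that with $2J-1$ periods not even one contrast $g(j)-g(j')$ is identified. One more period identifies all of them. When the effects are distinct they are smooth functions of the $2J+1$ expectations that enter \eqref{eq-rec}. If $Y$ has $2J$ moments, the delta method then makes the sample analogue $\sqrt N$-consistent and asymptotically normal.

\subsection{Binary treatment and serial dependence}\label{sec-binary}

For $J=2$ we can say exactly when identification holds, and we can allow dependence in both kinds of error. The sign of $\beta$ comes from first moments.

\begin{lemma}[Sign]\label{lem-sign}
Let $J=2$, assume (U0), and put $\Lambda_{st}=\E[\kappa|X_s-X_t|]$. Let $\zeta$ be a function of the reports outside periods $s$ and $t$, with $|\zeta|\le1$. Under (R1), or under (R2) with $\zeta$ constant,
\[
\begin{gathered}
\E[(X_s^*-X_t^*)(Y_s-Y_t)]=\beta\Lambda_{st},\\
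\big|\E[(X_s^*-X_t^*)\zeta]\big|\le\Lambda_{st}\le\Pp(X_s^*\ne X_t^*).
\end{gathered}
\]
\end{lemma}

\begin{proof}
We have $\E[X_s^*-X_t^*\mid\theta]=\kappa(X_s-X_t)$. The equality follows from (U0), the first inequality from the conditional independence of $\zeta$ and $X_s^*-X_t^*$, and the second from Jensen's inequality.
\end{proof}

The magnitude comes from pairs of functions $(f,\Psi)$ for which every structure in the model satisfies
\begin{equation}\label{eq-ratio}
\E\Psi(X^*,Y)=\beta^2\,\E f(X^*).
\end{equation}
Under (R1) and (U1) we use, for distinct periods $r,s,t,v$,
\begin{equation}\label{eq-pair4}
\begin{aligned}
f&=(x_r-x_s)(x_t-x_v)\,\zeta(z),\\
\Psi&=f\cdot\{(y_r+y_s)(y_t+y_v)-2y_ry_s-2y_ty_v\}.
\end{aligned}
\end{equation}
Under (U2) we use, for any three consecutive periods, numbered $1,2,3$,
\begin{equation}\label{eq-pair3}
\begin{aligned}
f&=(x_3-x_1)\,\zeta(x_2,z),\\
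\Psi&=\{(x_2-x_1)\zeta(x_3,z)-(x_3-x_2)\zeta(x_1,z)\}\\
&\qquad\times\{(y_2-y_1)^2-(y_3-y_2)^2\}.
\end{aligned}
\end{equation}
In both displays $z$ collects the reports in the remaining periods and $|\zeta|\le1$. Under (R2) we take $\zeta=1$.

Let $p(x)=\Pp(X^*=x)$. A \emph{slice} is a set $\{x\in\{0,1\}^T:\sum_tx_t=m\}$.

\begin{theorem}[Necessary and sufficient conditions]\label{thm-binary}
Let $J=2$ and let $T$ be arbitrary. Consider the following first-stage conditions.
\begin{center}\upshape\small
\begin{tabular}{llp{0.52\linewidth}c}
\toprule
Reports & Errors & First-stage condition & Least $T$\\
\midrule
(R1) & (U1) & On some slice, $p$ is not an affine function of $x$. & $4$\\
(R1) & (U2) & For some $t$, exchanging periods $t$ and $t+2$ changes $p$. & $3$\\
(R2) & (U2) & For some $t$, $\E X_t^*\ne\E X_{t+2}^*$. & $3$\\
(R2) & (U1) & Never satisfied. & --\\
\bottomrule
\end{tabular}
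\end{center}
\begin{enumerate}[label=(\alph*)]
\item If the condition for the model holds, then a pair of the form \eqref{eq-pair4} or \eqref{eq-pair3} satisfies \eqref{eq-ratio} with $\E f(X^*)\ne0$, and $\beta$ is point identified.
\item If it fails, the structure is regular and $\beta\ne0$, then the identified set contains an open interval around $\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Part (a) is a direct calculation. For (b), a symmetry shows that every moment condition involving $\beta$ reduces to the form \eqref{eq-ratio}. Some treatment paths have the second moments of an admissible error: a single treated period under (U1), and the alternating path under (U2). Every valid $f$ must have mean zero on those paths. When the condition fails, $p$ is a linear combination of their report laws, so $\E f=0$ and Lemma~\ref{lem-equiv} applies. \ref{app-proofs} gives the complete argument.
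\end{proof}

The third row yields the formula
\begin{equation}\label{eq-three}
\beta^2=\frac{\E\big[(2X_2^*-X_1^*-X_3^*)\{(Y_2-Y_1)^2-(Y_3-Y_2)^2\}\big]}{\E[X_3^*-X_1^*]} .
\end{equation}
Each unit may have its own error rates, its own persistence of misreporting and its own autocovariances. Of the second-moment restrictions in (U2), the formula uses only the equality of the conditional variances of $u_2-u_1$ and $u_3-u_2$. It therefore also allows an independent random-walk component with constant innovation variance.

\begin{remark}[Persistence supplies the first stage]\label{rem-markov}
Assume (R1). Suppose that, given its unit-level parameters including $K$, the true treatment is a stationary Markov chain with variance $\sigma_X^2>0$ and autocorrelation $\varrho\in(0,1)$. Lemma~\ref{lem-filter} gives
\begin{align*}
\E[(X_1^*-X_4^*)(X_2^*-X_3^*)]&=2\E[\kappa^2\sigma_X^2\varrho(1-\varrho)],\\
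\E[(X_1^*-X_3^*)(X_2^*-X_4^*)]&=\E[\kappa^2\sigma_X^2\varrho(1-\varrho^2)],\\
\E[(X_1^*-X_2^*)(X_3^*-X_4^*)]&=-\E[\kappa^2\sigma_X^2\varrho(1-\varrho)^2].
\end{align*}
All three are nonzero unless $\kappa=0$ almost surely. Thus the persistence that worsens attenuation also identifies the effect. Suppose instead that treatment is i.i.d.\ within units, which is the binary counterpart of Condition~(B) in \citet{Halkiewicz}. Then $p$ is constant on slices, and every condition in Theorem~\ref{thm-binary} fails.
\end{remark}

\subsection{Time effects and covariates}

Add a term $Z_t'\delta$ to \eqref{eq-model}, with $Z_t$ observed and having finite $J$th moments. Let $Z$ collect all the $Z_t$ and any observed time-invariant characteristics, and include $Z$ in the type. The coefficient $\delta$ can be found first, from equations that do not involve $g$.

\begin{proposition}[Linear equations for covariates]\label{prop-cov}
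Assume (U0).
\begin{enumerate}[label=(\alph*)]
\item Under (R1), let $\Delta$ denote the average over $A$ minus the average over $B$. Then $\E[F(\Delta Y-\Delta Z'\delta)\mid Z]=0$. If the covariates are time dummies and $T=2J$, the time effects are identified up to a constant when $\pi\ne0$ for every split of the periods into $A$ and $B$.
\item Under (R2) with $J=2$ and $T=3$, $\E[\det(\one,X^*,(Y_t-Z_t'\delta)_t)\mid Z]=0$. If the covariates are time dummies, the time effects are identified up to a constant when $\one$ and the vectors $\E[X^*\mid Z]$ of two observed groups are linearly independent.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Given $\theta$, the mean is $\E[F\mid\theta]\,\Delta g(X)$, and the second factor vanishes whenever the first does not. The difference of two solutions for the time effects has equal averages on the two halves of every split. Exchanging two periods between the halves shows that it is constant.

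(b) Given $\theta$, the mean is $\det(\one,\kappa X,\beta X)=0$. The difference of two solutions lies in the span of $\one$ and $\E[X^*\mid Z]$ for each of the two groups. It is therefore a multiple of $\one$.
\end{proof}

Once $\delta$ is known, Theorems~\ref{thm-main}(a) and~\ref{thm-binary}(a) apply to $Y_t-Z_t'\delta$. By Remark~\ref{rem-markov}, four periods thus identify $\beta$ in the two-way fixed-effect model with a persistent Markov treatment, under (R1) and (U1).

\section{Inference}\label{sec-inf}

In this section $J=2$ and there are no covariates.

\subsection{A reliability bound without a pilot}

\begin{proposition}[Internal bound on attenuation]\label{prop-bound}
Assume (U0) and (R1), and suppose $V=\sum_{s<t}\Pp(X_s^*\ne X_t^*)>0$. The FE-OLS coefficient converges to $\lambda\beta$, where
\[
1\ \ge\ \lambda=\frac1V\sum_{s<t}\Lambda_{st}\ \ge\
\underline\lambda:=\frac1V\sum_{s<t}\E\Big|\E\big[X_s^*-X_t^*\mid(X_r^*)_{r\ne s,t}\big]\Big| .
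\]
Under (R2) the same holds with $|\E[X_s^*-X_t^*]|$ as the summand in $\underline\lambda$.
\end{proposition}

\begin{proof}
The probability limit is $V^{-1}\sum_{s<t}\E[(X_s^*-X_t^*)(Y_s-Y_t)]$. Apply Lemma~\ref{lem-sign}, with $\zeta$ equal to the sign of the inner conditional mean under (R1) and $\zeta=1$ under (R2).
\end{proof}

The certificate of \citet{Halkiewicz} rests on asymptotic normality of FE-OLS around $\lambda\beta$ and on a lower confidence bound for $\lambda$. For a binary treatment, $\lambda$ is the attenuation factor above and is not a ratio of variances. Since $\underline\lambda$ depends only on $p$, the second input can be obtained from the reports. We do not claim that $\underline\lambda$ is sharp.

\subsection{Optimal confidence sets}

Take one of the first three models in Theorem~\ref{thm-binary} and fix a corresponding pair from \eqref{eq-pair4} or \eqref{eq-pair3}. Its $f$ is $x_s-x_t$ times a function of the other reports, for some periods $s$ and $t$. Write $f$ and $\Psi$ for the variables evaluated at the data, and now let
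\[
\pi=\E f,\qquad S=(X_s^*-X_t^*)(Y_s-Y_t).
\]
For a variable $W$ with sample mean $\bar W$ and sample standard deviation $\hat s_W$, put
\[
t_N(W)=\frac{\sqrt N\,\bar W}{\max\{\hat s_W,\,1/\log N\}},\qquad N\ge3 .
\]
Fix $\gamma\in(0,\frac12)$ and $\bar\beta>0$, and let $\sgn(0)=1$. The set $\mathcal C_N$ consists of all $b\in[-\bar\beta,\bar\beta]$ such that $t_N(W)\le z_{1-\gamma/4}$ for each of the four variables
\begin{equation}\label{eq-tests}
W=\pm(\Psi-b^2f),\qquad W=\pm\,bf-\sgn(b)S .
\end{equation}
The first two give a test of \eqref{eq-ratio} in the manner of \citet{AR}. The last two impose Lemma~\ref{lem-sign}.

Let $\mathcal M$ be the class of structures in the model with $|\beta|\le\bar\beta$ and $\E\|Y\|^8\le C_0$. Define
\[
r_N(\beta)=N^{-1/2}+\min\big\{|\beta|,\ N^{-1/2}/|\beta|\big\}.
\]

\begin{theorem}[Optimal length]\label{thm-ci}\hfill
\begin{enumerate}[label=(\alph*)]
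\item With no restriction on $\pi$, $\liminf_N\inf_{\mathcal M}\Pp(\beta\in\mathcal C_N)\ge1-\gamma$.
\item For every $\pi_0>0$ there is a constant $C$ such that $\E\diam\mathcal C_N\le C\,r_N(\beta)$ for all $N$ and all structures in $\mathcal M$ with $|\pi|\ge\pi_0$.
\item Fix any regular law of $(\theta,X^*,u)$, and let $\E_\beta$ denote expectation when the effect is $\beta$. Suppose $\E_\beta\|Y\|^8\le C_0-1$ for $|\beta|\le\bar\beta/2$. Every sequence of sets $\mathcal C_N'$ with the coverage property in (a) satisfies
\[
\liminf_N\ \inf_{|\beta|\le\bar\beta/2}\ \frac{\E_\beta\diam\mathcal C_N'}{r_N(\beta)}>0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
The equality locates $\beta^2$ to within $N^{-1/2}$. The inequalities fix the sign and bound $|b|$ by a multiple of $|\beta|+N^{-1/2}$. For (c), we reweight the types so that replacing $\beta$ by $b$ changes no first moment given the reports. The two laws of the data are then at $\chi^2$-distance $O((b^2-\beta^2)^2)$. See \ref{app-proofs}.
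\end{proof}

\begin{remark}[When to diagnose and when to correct]
The relative length $r_N(\beta)/|\beta|$ tends to zero if and only if $N^{1/4}|\beta|\to\infty$. With a strong first stage and nondegenerate errors, the conventional $t$-statistic is centered at a value of order $\sqrt N|\beta|$. The threshold is therefore $|t|\asymp N^{1/4}$. In the local regime of \citet{Halkiewicz} the $t$-statistic stays bounded. Part (c) shows that, at such effect sizes, no uniformly valid procedure can remove the attenuation, even though $\beta$ is point identified.
\end{remark}

\subsection{Protocol}

\begin{framed}
\noindent\textbf{Protocol for a misclassified binary treatment.}
\begin{enumerate}[label=\arabic*.,nosep,start=0]
\item Decide whether error rates are plausibly stable and nondifferential within units, and choose a row of Theorem~\ref{thm-binary}.
\item Fix a pair $(f,\Psi)$ in advance, and report the first stage $\bar f$ with its standard error.
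\item Report the FE-OLS estimate together with the bound $\underline\lambda$.
\item Report $\mathcal C_N$, which remains valid if the first stage is weak.
\item If $\mathcal C_N$ is short relative to its distance from zero, summarize it by $\hat\beta=\sgn(\bar S)\max\{\bar\Psi/\bar f,0\}^{1/2}$.
\end{enumerate}
\end{framed}

\section{Extensions}\label{sec-ext}

Both extensions use (R1) and the variable $F$ of \eqref{eq-four}.

\paragraph{Heterogeneous effects.}
Let the effect $\beta_i$ be part of the type, and assume (U1). Conditioning on the type shows that the right side of \eqref{eq-four} is $\E[F\beta_i^2]/\E F$. Suppose that, given unit-level parameters that include $\beta_i$ and $K_i$, treatment is a time-homogeneous Markov chain with any initial law and switching probabilities $p_{01,i}$ and $p_{10,i}$. Summing over the paths $0011$, $1100$, $0101$ and $1010$ gives unit $i$ the weight
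\[
\kappa_i^2\;\Pp(X_1\ne X_2\mid\text{unit }i)\;(1-p_{01,i}-p_{10,i}).
\]
The weights are nonnegative when $p_{01,i}+p_{10,i}\le1$. The formula then identifies a positively weighted root-mean-square effect.

\paragraph{Nonlinear outcome models.}
The filter does not use linearity of the outcome equation. Let outcomes be independent given $(\theta,X^*)$. If their means are $\exp(\alpha+\beta X_t)$ and their second moments are finite, then
\[
\E[F(Y_1+Y_4)(Y_2+Y_3)]=4\cosh^2(\beta/2)\,\E[FY_1Y_4].
\]
If they are binary with log odds $\alpha+\beta X_t$, then
\[
\E[F\,1\{Y_1\ne Y_4,\ Y_2\ne Y_3\}]=4\cosh^2(\beta/2)\,\E[FY_1Y_4(1-Y_2)(1-Y_3)].
\]
On the paths selected by Lemma~\ref{lem-filter}, both identities reduce to $(1+e^\beta)^2=4\cosh^2(\beta/2)e^\beta$. Four periods thus identify $|\beta|$ in the fixed-effect Poisson and logit models whenever the expectation on the right is nonzero.

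\section{Discussion}\label{sec-disc}

Unit-specific error rates can be eliminated from a short panel, as unit-specific intercepts are. With white-noise errors this takes exactly two periods per category. For a binary treatment, the law of the reports determines whether it is possible, and the size of $N^{1/4}|\beta|$ determines whether the result is precise. A discrete regressor helps here, because a true switch has a known size.

The results have limits. Error rates that change over time within a unit are excluded, as are high-dimensional fixed effects that cut across units. For $J\ge3$ we determine the shortest identifying panel, but we do not characterize every identifying law of the reports. We do not compute the endpoints of the identified set when a first-stage condition fails. Theorem~\ref{thm-ci} gives the optimal order of length without covariates, and it does not give the optimal constant. Finally, we report no simulations or applications, and Theorem~\ref{thm-ci}(c) implies that small effects will require large panels.

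\clearpage
\appendix
\begin{center}\Large\bfseries Online Supplement\end{center}

\section{Auxiliary results}\label{app-aux}

Let $m_1=1,m_2,\dots,m_L$ be a basis of $\cP$. On the set
\[
\Theta=\{(\alpha,X,k):\alpha\in\R,\ k\in\cK(X)\},
\]
let $v_h$ be the vector with coordinates $k(x)\,m_l(\alpha\one+h(X))$, indexed by $(x,l)$. For a fixed path $X$, these coordinates are polynomials in $(\alpha,k)$. Under (R1) they are also polynomials in $(\alpha,K)$. Definition~\ref{def-reg}(i)--(ii) therefore has the following consequence.
\begin{quote}
(P) At a regular structure, a function on $\Theta$ that is polynomial in $(\alpha,k)$ for each $X$ and is almost surely zero vanishes on all of $\Theta$.
\end{quote}
In particular, $p(x)=\E k(x)>0$ for every report path $x$.

\begin{lemma}[Perturbing a structure]\label{lem-perturb}
Take a regular structure with effects $g$ and observable law $P$. There are constants $\varepsilon,C>0$ with the following property. Let $\omega$ be a function of the type with $\E\omega=0$, and suppose $\|h-g\|+\|\omega\|_\infty\le\varepsilon$. Then the model contains a structure with effects $h$ whose observable law $P'$ agrees with $P$ on $\{\|y\|>1\}$ and satisfies
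\[
\chi^2(P',P)\le C\,\big\|\E[(1+\omega)v_h-v_g]\big\|^2 .
\]
For a fixed law of $(\theta,X^*,u)$, the constants are uniform over bounded sets of $g$.
\end{lemma}

\begin{proof}
The $m_l$ are linearly independent on the unit ball of $\R^T$. Inverting their Gram matrix gives bounded functions $\nu_l$, supported on the ball, with $\int\nu_l\,m_{l'}\,dy=1\{l=l'\}$. Let $\phi(y\mid\theta,x)$ be the conditional density of $Y$. By Definition~\ref{def-reg}(i) and (iii), $\phi\ge c>0$ on the ball. Define
\begin{align*}
d_l(\theta)&=(1+\omega(\theta))\,m_l(\alpha\one+h(X))-m_l(\alpha\one+g(X)),\\
\phi'(y\mid\theta,x)&=\frac{\phi(y\mid\theta,x)+\sum_ld_l(\theta)\nu_l(y)}{1+\omega(\theta)} .
\end{align*}
Since $\alpha$ is bounded, $|d_l|\le C\varepsilon$. Hence $\phi'\ge0$ for small $\varepsilon$. By \eqref{eq-poly},
\[
\int m_l(y)\,\phi'(y\mid\theta,x)\,dy=m_l(\alpha\one+h(X)).
\]
The case $l=1$ shows that $\phi'$ is a density. The other cases give \eqref{eq-poly} with effects $h$.

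Now draw $\theta$ from the original law reweighted by $1+\omega$, draw $X^*$ from $k$, and draw $Y$ from $\phi'$. The support of the types is unchanged, so the reporting assumption and any restriction on $K$ still hold. The observable density at $(x,y)$ changes by
\[
\sum_l\E[k(x)d_l(\theta)]\,\nu_l(y).
\]
This is zero outside the ball. Inside the ball the original density is at least $c\,p(x)>0$. The numbers $\E[k(x)d_l]$ are the coordinates of $\E[(1+\omega)v_h-v_g]$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-equiv}]
Identify $\psi(x,y)=\sum_lc_{xl}m_l(y)$ with its coefficient vector $c$. The left side of \eqref{eq-N} is then $c'v_h$, and $\E\psi(X^*,Y)=c'\E v_g$. By (P), the matrix $G_h=\E[v_hv_h']$ has kernel $\cN_h$. By hypothesis, $\E[v_g-v_h]$ is orthogonal to that kernel, so it lies in the range of $G_h$. Put
\[
\omega=v_h'\,G_h^{+}\,\E[v_g-v_h],
\]
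where $G_h^+$ is the Moore--Penrose inverse. Then $\E[(1+\omega)v_h]=\E v_g$. Summing the coordinates with $l=1$ over $x$ gives $\E\omega=0$.

The matrix $G_h$ is continuous in $h$ and has constant rank near $g$, so $G_h^+$ is bounded near $g$. Also $v_h$ is almost surely bounded, uniformly near $g$. Thus $\|\omega\|_\infty\to0$ as $h\to g$. Lemma~\ref{lem-perturb} now gives a structure with effects $h$ and $P'=P$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-degree}]
Let $\mathcal Z$ be the union of the lines $\{\alpha\one+g\circ\tau:\alpha\in\R\}$. Suppose that $R\ne0$ vanishes on $\mathcal Z$ and that its partial degrees sum to at most $2J-1$.

\emph{Step 1 (bounds on the degrees).} The operator $\partial=\sum_j\partial/\partial a_j$ differentiates along these lines. It preserves vanishing on $\mathcal Z$ and raises no partial degree. Replacing $R$ by its last nonzero iterate under $\partial$, we may assume $\partial R=0$. Since $\mathcal Z$ is symmetric, we may also order the partial degrees as $n_1\ge\dots\ge n_J$.

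Because $\partial R=0$, we have $R(a)=R(0,a_2-a_1,\dots,a_J-a_1)$. This gives $n_1\le n_2+\dots+n_J$, and hence $n_1\le J-1$. For $2\le j\le J$,
\[
jn_j\le2J-1<2J+(j-2)(J-j)=j(J+2-j).
\]
So $R$ belongs to the space $\mathcal B$ of polynomials whose degree in $a_j$ is at most $J+1-j$ for every $j$. Its dimension is $(J+1)!$.

\emph{Step 2 (no nonzero member of $\mathcal B$ vanishes on $\mathcal Z$).} We use the following classical fact \citep[Section II.G]{Artin}. Every polynomial in $a_1,\dots,a_J$ is a combination, with symmetric polynomials as coefficients, of the $J!$ monomials $a^i=\prod_ja_j^{i_j}$ with $0\le i_j\le J-j$.

Fix $\alpha$. The orbit $\{\alpha\one+g\circ\tau\}_\tau$ has $J!$ points. Every function on it is the restriction of a polynomial, and symmetric polynomials are constant on it. The monomials $a^i$ therefore span the functions on the orbit. There are $J!$ of them, so they are linearly independent there.

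The $(J+1)!$ products $a^ie_l(a)$, with $0\le l\le J$, belong to $\mathcal B$. Suppose $\sum_{i,l}c_{il}a^ie_l(a)$ vanishes on $\mathcal Z$. Independence on each orbit gives $\sum_lc_{il}e_l(\alpha\one+g)=0$ for all $i$ and $\alpha$. The polynomial $e_l(\alpha\one+g)$ has degree exactly $l$ in $\alpha$, so every $c_{il}$ is zero. The products are thus a basis of $\mathcal B$, and their restrictions to $\mathcal Z$ are linearly independent. It follows that $R=0$, a contradiction.
\end{proof}

\section{Proofs}\label{app-proofs}

\subsection*{Proof of Theorem~\ref{thm-binary} (necessary and sufficient conditions)}

Write $k[f]=\sum_xk(x)f(x)$, and write $\cN_b$ for the space \eqref{eq-N} at effect $b$. For $a\in\R$ let $w=a\one+X-\frac12\one$. Call $(f,\Psi)$ a \emph{moment pair} if each $\Psi(x,\cdot)$ is a quadratic form in $\cP$ and
\begin{equation}\label{eq-pairdef}
k[\Psi(\cdot,w)]=k[f]\qquad\text{for all }a,\ X,\ k\in\cK(X).
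\end{equation}
Multiplying by $b^2$ and setting $a=\alpha/b$ shows that $\Psi-b^2f\in\cN_b$ for $b\ne0$. The case $b=0$ follows by continuity. Every moment pair therefore satisfies \eqref{eq-ratio}.

\emph{Step 1 (the displayed pairs are moment pairs).} Consider \eqref{eq-pair4}. The form in braces has no squared terms, so it lies in $\cP$ under (U1). Under (R1), $k[f]=0$ unless $X_r\ne X_s$ and $X_t\ne X_v$. In that case the braces at $y=w$ equal $4a^2-4(a^2-\frac14)=1$. This proves \eqref{eq-pairdef}.

Consider \eqref{eq-pair3}. The second brace is $y_1^2-y_3^2-2y_1y_2+2y_2y_3$, which lies in $\cP$ under (U2). Let $\bar x_t=k[x_t]$, and let $\bar\zeta$ be the affine function that agrees at $0$ and $1$ with the mean of $\zeta(\cdot,z)$ over $z$. Under (R1), or under (R2) with $\zeta=1$, we have $k[f]=(\bar x_3-\bar x_1)\bar\zeta(\bar x_2)$. The first brace has mean
\[
M=(\bar x_2-\bar x_1)\bar\zeta(\bar x_3)-(\bar x_3-\bar x_2)\bar\zeta(\bar x_1).
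\]
There are three cases.
\begin{itemize}[nosep]
\item If $X_1=X_3$, the second brace at $w$ is $0$, and $k[f]=0$.
\item If $X_1\ne X_2=X_3$, it is $1$, and $\bar x_2=\bar x_3$ gives $M=k[f]$.
\item If $X_1=X_2\ne X_3$, it is $-1$, and $\bar x_1=\bar x_2$ gives $M=-k[f]$.
\end{itemize}
Thus \eqref{eq-pairdef} holds in each case.

\emph{Step 2 (sufficiency).} We exhibit $f$ with $\E f\ne0$. In the third row, take \eqref{eq-pair3} with $\zeta=1$. In the second row, $p(0,x_2,1,z)\ne p(1,x_2,0,z)$ for some three consecutive periods and some $(x_2,z)$. Take $\zeta$ to be the indicator of that value.

In the first row, suppose that every $f$ in \eqref{eq-pair4} has mean zero. We show that $p$ is affine on every slice. The slices with $m\in\{0,1,T-1,T\}$ consist of affinely independent points, so let $2\le m\le T-2$. Identify $x$ with its set of ones. For $|I|=m-1$ and $r,s\notin I$, consider
\[
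p(I\cup\{r\})-p(I\cup\{s\}).
\]
Taking $\zeta$ to be an indicator shows that this difference does not change when one element of $I$ is replaced by a period outside $I\cup\{r,s\}$. Such replacements connect all the sets $I$, so the difference is a constant $d_{rs}$. Since $m-1\le T-3$, some $I$ avoids any three given periods, and so $d_{rs}+d_{st}=d_{rt}$. Hence $d_{rs}=c_r-c_s$ for a vector $c$. The function $p(x)-c'x$ is unchanged when a single one is moved, so it is constant on the slice. This contradicts the first-stage condition.

In each of the three rows, \eqref{eq-ratio} now identifies $\beta^2$. The function $f$ has the form treated in Lemma~\ref{lem-sign}. The corresponding $\Lambda_{st}$ is therefore at least $|\E f|>0$, and that lemma identifies the sign. This proves (a).

\emph{Step 3 (all moment functions).} Let $b\ne0$, and split $\psi=\psi_0+\psi_1+\psi_2$ into parts that are homogeneous in $y$. With $\alpha=ba$, condition \eqref{eq-N} reads
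\[
k[\psi_0]+b\,k[\psi_1(\cdot,w)]+b^2k[\psi_2(\cdot,w)]=0 .
\]
Replacing $(a,X)$ by $(-a,\one-X)$ preserves $\cK(X)$ and sends $w$ to $-w$. So $\psi\in\cN_b$ if and only if $k[\psi_1(\cdot,w)]$ vanishes identically and $(-\psi_0/b^2,\psi_2)$ is a moment pair. The condition on $\psi_1$ does not involve $b$. Thus $\cN_b$ consists of the functions $\psi_1+\Psi-b^2f$, and its dimension is the same for all $b\ne0$.

When the true effect is $\beta\ne0$, such a function has mean $(\beta^2-b^2)\E f$. By Lemma~\ref{lem-equiv}, part (b) follows if failure of the first-stage condition implies $\E f=0$ for every moment pair.

\emph{Step 4 (necessity).} Under (U1), let $X$ have a single one and take $a=\frac12$. Then $w=X$, and every quadratic form in $\cP$ vanishes at $w$. Under (U2), let $X$ alternate and take $a=0$. Then $w_sw_t=(-1)^{s-t}/4$, and the same is true. For these paths \eqref{eq-pairdef} gives $k[f]=0$ for all $k$ in the linear span of $\cK(X)$.

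Under (R1), write $q_j=K(1\mid j)$. The probability $k(x)$ equals
\[
q_0^{i_0}(1-q_0)^{T_0-i_0}\,q_1^{i_1}(1-q_1)^{T_1-i_1},
\]
where $T_j$ counts the periods with $X_t=j$ and $i_j$ counts the reported ones among them. These polynomials in $(q_0,q_1)$ are linearly independent. The span of $\cK(X)$ is therefore the set of all functions of $(i_0,i_1)$. We now treat the four rows.

\emph{(R1), (U1).} If $p$ is affine on each slice, then $p(x)=c_0(m)+\sum_tc_t(m)x_t$ with $m=\sum_sx_s$. Each term is a function of $(x_t,m)$ for some $t$. It lies in the span for the path whose only one is at $t$. Hence $\E f=0$.

\emph{(R1), (U2).} If no exchange of $t$ and $t+2$ changes $p$, then $p$ is invariant under all permutations of the odd periods and of the even periods. It depends only on the two counts, so it lies in the span for the alternating path. Hence $\E f=0$.

\emph{(R2), (U2).} If $\E X_t^*=\E X_{t+2}^*$ for all $t$, then $p$ itself belongs to $\cK(X)$ for the alternating path. Hence $\E f=0$.

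\emph{(R2), (U1).} Take the path whose only one is at $t$. Then $\cK(X)$ is the set of probability vectors in the linear space $\{k:k[x_r-x_s]=0\text{ for }r,s\ne t\}$. It contains the strictly positive uniform law, so it spans that space. Hence $f$ is a linear combination of the $x_r-x_s$ with $r,s\ne t$, and its coefficient on $x_t$ is zero. This holds for every $t$, so $f=0$. \qed

\subsection*{Proof of Theorem~\ref{thm-ci} (optimal length)}

Write $z=z_{1-\gamma/4}$. By Lemma~\ref{lem-sign}, $\E S=\beta\Lambda$ with $|\pi|\le\Lambda\le1$. The four variables in \eqref{eq-tests} have means
\begin{equation}\label{eq-means}
\pm(\beta^2-b^2)\pi,\qquad \pm\,b\pi-\sgn(b)\beta\Lambda .
\end{equation}
Their fourth moments are bounded uniformly over $\mathcal M$ and $|b|\le\bar\beta$.

\emph{(a)} At $b=\beta$, every mean in \eqref{eq-means} is nonpositive. Let $W$ be one of the four variables, with standard deviation $\sigma_W$. If $\sigma_W\le(\log N)^{-2}$, Chebyshev's inequality bounds $\Pp(t_N(W)>z)$ by $(z\log N)^{-2}$. Otherwise the Berry--Esseen error for the standardized mean is $O((\log N)^6/\sqrt N)$, and $\E|\hat s_W^2/\sigma_W^2-1|=O((\log N)^4/\sqrt N)$. In both cases $\Pp(t_N(W)>z)\le\gamma/4+o(1)$, uniformly over $\mathcal M$. A union bound gives (a).

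\emph{(b)} Let
\[
\xi=N^{-1/2}+\sum_{W\in\{\Psi,f,S\}}\big(|\bar W-\E W|+N^{-1/2}\hat s_W\big),
\]
so that $\E\xi\le CN^{-1/2}$. The tested variables are linear combinations of $\Psi$, $f$ and $S$ with bounded coefficients, and the sample standard deviation is a seminorm. For $b\in\mathcal C_N$, each mean in \eqref{eq-means} is therefore at most $C\xi$. This gives
\[
\pi_0|b^2-\beta^2|\le C\xi,\qquad \pi_0|b|\le\sgn(b)\beta\Lambda+C\xi .
\]
If $\sgn(b)\beta\le0$, the second inequality yields $\pi_0(|b|+|\beta|)\le C\xi$. Otherwise $|b+\beta|\ge|\beta|$. The first inequality then yields $|b-\beta|\le C\xi/|\beta|$, and the second yields $|b-\beta|\le C(|\beta|+\xi)$. In all cases
\[
|b-\beta|\le C\big(\xi+\min\{|\beta|,\xi/|\beta|\}\big).
\]
The right side is concave and increasing in $\xi$. Taking expectations proves (b), with the empty set assigned diameter zero.

\emph{(c)} Let $P_\beta$ be the observable law at effect $\beta$. Suppose a structure in $\mathcal M$ has effect $b$ and an observable law $P'$ with $N\chi^2(P',P_\beta)\le(1-2\gamma)^2/2$. By Pinsker's inequality, the two $N$-fold product laws are within $(1-2\gamma)/2$ in total variation. Coverage under both laws implies that $\mathcal C_N'$ contains both $\beta$ and $b$ with $P_\beta$-probability at least $(1-2\gamma)/2-o(1)$. Hence
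\begin{equation}\label{eq-two}
\E_\beta\diam\mathcal C_N'\ge\{(1-2\gamma)/2-o(1)\}\,|b-\beta|,
\end{equation}
uniformly in $\beta$. We construct two such structures by Lemma~\ref{lem-perturb}, using a small constant $c>0$. They have $\E\|Y\|^8\le C_0$, because the observable law changes only on the unit ball.

For the first, take $b=\beta+c/\sqrt N$ and $\omega=0$. Then $\chi^2\le Cc^2/N$.

For the second, let $\beta\ne0$. The members of $\cP$ have degree at most two, so
\[
v_b=v^{(0)}+b\,v^{(1)}+b^2v^{(2)} .
\]
The map $(\alpha,X,k)\mapsto(\alpha,\one-X,k)$ is an involution of $\Theta$. Under it, $v^{(0)}$ and $v^{(2)}$ are even and $v^{(1)}$ is odd. Let $\mathcal V$ be the span of all their coordinates. It contains the constants, since $\sum_xk(x)=1$. By (P), $\E[v\tilde v]$ is an inner product on $\mathcal V$. So there is an almost surely bounded $\omega_1\in\mathcal V$, not depending on $\beta$, such that
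\[
\E[\omega_1v]=\E[\text{odd part of }v]\qquad\text{for all }v\in\mathcal V .
\]
Set
\[
\epsilon=c\min\{1,(\sqrt N\beta^2)^{-1}\},\qquad b=(1+\epsilon)\beta,\qquad \omega=(\beta/b-1)\,\omega_1 .
\]
Then $\E\omega=0$ and $\|\omega\|_\infty\le Cc$. Reweighting by $1+\omega$ leaves the means of $v^{(0)}$ and $v^{(2)}$ unchanged, and it multiplies the mean of $v^{(1)}$ by $\beta/b$. Therefore
\[
\E[(1+\omega)v_b-v_\beta]=(b^2-\beta^2)\,\E v^{(2)} ,
\]
and Lemma~\ref{lem-perturb} gives $\chi^2\le C\epsilon^2\beta^4\le Cc^2/N$.

For small $c$ both structures belong to $\mathcal M$ and satisfy the condition for \eqref{eq-two}. Their distances $|b-\beta|$ are $cN^{-1/2}$ and $c\min\{|\beta|,N^{-1/2}/|\beta|\}$. The larger of these is at least $c\,r_N(\beta)/2$, which proves (c). \qed

\end{document}
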